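# On Convergence of Inexact Augmented Lagrangians with Nonsummable Errors for Convex QCQP and Related Problems without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the augmented Lagrangian method with a constant penalty for finite-dimensional convex problems whose linear equality constraints, of rank $r$, are enforced by multipliers. The problem may be infeasible or have no Lagrange multiplier. We assume that the nearest feasible problem has a nonempty bounded solution set. If the cost is strictly convex, or if the remaining constraints are convex quadratic inequalities, then the iterates approach this set whenever the errors of the inner minimizations tend to zero, however slowly. If the cost is differentiable and $\alpha$-strongly convex and the projected gradients are only kept below $\eta$, then the asymptotic error is at most $(1+\sqrt{2r})\eta/\alpha$. No factor smaller than $1+\sqrt r$ is possible. For feasible problems with a positive definite Hessian, the multipliers generated by SMALSE-M converge if and only if a Lagrange multiplier exists.*

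**Keywords**

Augmented Lagrangians, constraint qualification, infeasible problems, nonsummable errors, quadratically constrained quadratic program, SMALSE-M.

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega,\quad Bx=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $B\in\mathbb R^{m\times n}$ has rank $r\ge1$. Our model case is

$$f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x: h_i(x_i)\le0,\ i=1,\dots,s\}, \tag{2}$$

with a Symmetric Positive Definite (SPD) matrix $A$ and differentiable convex functions $h_i$ of disjoint blocks $x_i$ of $x$. The constraints may be inconsistent, so we work with the *nearest feasible problem*, which is to minimize $f$ on

$$\overline\Omega=\{x\in\Omega: Bx=\bar d\},\qquad \bar d=\arg\min\{\|d\|: d\in B\Omega\}. \tag{3}$$

The following assumption is in force throughout.

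**(A)** *The vector $\bar d$ exists, and the set $\overline X$ of minimizers of $f$ on $\overline\Omega$ is nonempty and bounded.*

In the model case, (A) only asks that $\bar d$ exist. If Eq. (1) is feasible, then $\bar d=0$.

The method of Hestenes [12] and Powell [16] alternates an update of $\lambda$ with an approximate minimization on $\Omega$ of

$$L(x,\lambda,\varrho)=f(x)+\lambda^TBx+\frac\varrho2\|Bx\|^2. \tag{4}$$

We keep $\varrho>0$ constant and denote by $\delta_k$ the error in the value of the $k$-th inner problem. The theory of Rockafellar [18] requires $\sum\sqrt{\delta_k}<\infty$. If a multiplier exists, summability of the errors themselves suffices (see [15] and [20]), and summability can also be replaced by a relative error criterion [11].

Infeasible problems were treated by Chiche and Gilbert [6] and by Dai and Zhang [7]. The most general results known to us are those of Andrews, Carpentier, and Taylor [1] and, for feasible problems without multipliers, of De Marchi, Hoheisel, and Mehlitz [8]. For the classical method with a constant penalty, both rely on $\sum\sqrt{\delta_k}<\infty$. Safeguarded methods accept errors that merely vanish, but they allow the penalty to grow [5]. The results on proximal point methods with nonsummable errors in [14] and [21] concern inclusions that have a solution, which here would be a multiplier.

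Our starting point is Theorem 1 of Dostál and Beremlijski [9] on the algorithm SMALSE-M for Eq. (2). For feasible problems, it asserts the convergence of the iterates under adaptive precision control, and that of the multipliers if the solution is regular. For infeasible problems, it asserts convergence to the solution of the nearest feasible problem if the tolerances vanish. The argument uses a boundedness assumption on the boundary of $\Omega$. It also omits the term $(\lambda^k)^TBx^k$ in [9, Eq. (49)], which matters when the multipliers are unbounded. We therefore do not use that theorem, and its assertions follow from our results.

Our aim is to show that neither summability nor adaptive control is needed, and to find what happens when the errors do not vanish. Under (A), we prove the following for feasible and infeasible problems alike.

- If $f$ is strictly convex on $\overline\Omega$, or if $\Omega$ is given by finitely many convex quadratic inequalities, then $\delta_k\to0$ implies that the iterates approach $\overline X$. This covers convex Quadratically Constrained Quadratic Programs (QCQP) with singular Hessians.
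- If $f$ is differentiable and $\alpha$-strongly convex, then projected gradients of norm at most $\eta$ cause an asymptotic error of at most $(1+\sqrt{2r})\eta/\alpha$. The constraints enter this bound only through $r$, and the bound is optimal up to a factor less than $\sqrt2$.

For SMALSE-M on feasible problems, we also replace regularity by the necessary and sufficient condition that a multiplier exist.

The geometric argument in Section 4 is due to Beretta, Cesari, Colomboni, and Paudice [4], who devised it for the last iterate of the subgradient method. What makes it applicable here is Lem. 3. That lemma shows that an inexact step, viewed through the dual function with *half* the penalty, satisfies a proximal inequality whose error is linear in $\delta_k$. Infeasibility then only makes the dual gap function decrease from step to step.

## 2. KKT Conditions and the Dual Gap

Let $f$ be differentiable, $x\in\Omega$, and $g=\nabla_xL(x,\lambda,\varrho)$. The *projected gradient* $g^P=g^P(x,\lambda,\varrho)$ is the shortest vector in $g+N_\Omega(x)$, where $N_\Omega(x)$ is the normal cone. In the model case, with nonzero gradients of the active constraints, it is the sum of the free and chopped gradients used in [9]. Its only property that we need is

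$$g^T(y-x)\ge(g^P)^T(y-x),\qquad y\in\Omega. \tag{5}$$

Now let $f$ be any convex function. We fix $\bar x\in\overline X$ and put

$$\bar f=f(\bar x),\qquad v(x)=Bx-\bar d,\qquad \ell(x,\lambda)=f(x)+\lambda^Tv(x). \tag{6}$$

Since $\bar d$ is the shortest vector of the convex set $B\Omega$,

$$\bar d^{\,T}v(x)\ge0,\qquad x\in\Omega. \tag{7}$$

We call $\lambda$ a *Lagrange multiplier* if $\bar x$ minimizes $\ell(\cdot,\lambda)$ on $\Omega$. Such a vector need not exist, so we measure the quality of $\lambda$ by the *dual gap*

$$D(\lambda)=\bar f-\inf_{x\in\Omega}\Big(\ell(x,\lambda)+\frac\varrho4\|v(x)\|^2\Big). \tag{8}$$

We shall repeatedly use the following *linearization rule*. If $\phi$ is convex, $\psi$ is differentiable, and $y$ minimizes $\phi+\psi$ on $\Omega$, then $y$ also minimizes $x\mapsto\phi(x)+\nabla\psi(y)^Tx$ on $\Omega$.

**Lemma 1.** *The following statements hold.*

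*(i) For any $\lambda$ and $\sigma>0$, the function $\ell(\cdot,\lambda)+\sigma\|v(\cdot)\|^2$ has bounded level sets in $\Omega$.*

*(ii) If $y^k\in\Omega$, $v(y^k)\to0$, and $\limsup f(y^k)\le\bar f$, then $\operatorname{dist}(y^k,\overline X)\to0$.*

*(iii) $D$ is finite and convex, $\inf D=0$, and the zeros of $D$ are exactly the Lagrange multipliers.*

*(iv) $D(\lambda+\nu)=D(\lambda)$ for $\nu\in\operatorname{Ker}B^T$, and $D(\lambda+t\bar d)\le D(\lambda)$ for $t\ge0$.*

*(v) $L(\cdot,\lambda,\varrho)$ attains its minimum on $\Omega$, and $L(\bar x,\lambda,\varrho)-\min_\Omega L(\cdot,\lambda,\varrho)\le D(\lambda)$.*

Proof: (i) All nonempty level sets of a closed convex function have the same recession cone [17, Thm. 8.7]. If one of them were unbounded, there would be $w\ne0$ such that, for all $t\ge0$, we have $\bar x+tw\in\Omega$ and

$$f(\bar x+tw)+t\lambda^TBw+\sigma t^2\|Bw\|^2\le\bar f.$$

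Since $f$ has an affine minorant, $Bw=0$. The whole ray then lies in $\overline X$, contrary to (A).

(ii) The sequence is bounded by (i), and its cluster points belong to $\overline X$.

(iii) The function $D$ is a supremum of affine functions, and it is finite by (i). Taking $x=\bar x$ gives $D\ge0$.

For $j=1,2,\dots$, let $y^j$ minimize $f+j\|v\|^2$ on $\Omega$. Then $f(y^j)+j\|v(y^j)\|^2\le\bar f$, so $\{y^j\}$ is bounded and $v(y^j)\to0$. By (ii), $f(y^j)\to\bar f$. By the linearization rule, $y^j$ minimizes $\ell(\cdot,\mu^j)$ for $\mu^j=2jv(y^j)$. Hence

$$D(\mu^j)\le\bar f-\ell(y^j,\mu^j)\le\bar f-f(y^j)\to0.$$

A multiplier is clearly a zero of $D$. The converse follows from the linearization rule, as the gradient of $\|v\|^2$ vanishes at $\bar x$.

(iv) This follows from $v(x)\in\operatorname{Im}B$ and Eq. (7).

(v) We have

$$L(x,\lambda,\varrho)-L(\bar x,\lambda,\varrho)=\ell(x,\lambda+\varrho\bar d)+\frac\varrho2\|v(x)\|^2-\bar f.$$

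On $\Omega$, the right-hand side attains its minimum by (i) and is at least $-D(\lambda)$ by Eq. (7). □

For QCQP problems, we also need a stability property known in parametric optimization (see [3]). We include a short proof.

**Lemma 2.** *Let $h_1,\dots,h_s$ be convex quadratic or affine functions on $\mathbb R^n$, and let $c^k\to c$ in $\mathbb R^s$. Suppose that the sets $P_k=\{x:h_i(x)\le c_i^k\text{ for all }i\}$ are nonempty and that $h_i(y)\le c_i$ for all $i$. Then $\operatorname{dist}(y,P_k)\to0$.*

Proof: We may assume that $y=0$ and $h_i(x)=x^TQ_ix+a_i^Tx$ with symmetric positive semidefinite $Q_i$, so that $c\ge0$. We use induction on the number of nonzero $Q_i$.

Suppose first that some $x'$ satisfies $h_i(x')\le c_i$ for all $i$, strictly whenever $Q_i\ne0$. This includes the case in which all $Q_i$ vanish. For $0<t\le1$, the point $tx'$ has the same property. By Hoffman's theorem [13], the distance to a nonempty polyhedron is at most the violation of its constraints times a constant independent of the right-hand sides. Thus the projections of $tx'$ onto the polyhedra defined by the affine constraints of $P_k$ converge to $tx'$. For large $k$, they satisfy the other constraints as well. Hence $\limsup\operatorname{dist}(0,P_k)\le t\|x'\|$, and we let $t\to0$.

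If there is no such $x'$, the theorem of the alternative [17, Thm. 21.2] gives $\mu\ge0$ and an index $j$ with $\mu_j>0$, $Q_j\ne0$, and $\sum_i\mu_i(h_i(x)-c_i)\ge0$ for all $x$. This nonnegative quadratic function is nonpositive at $0$, so it equals $\sum_i\mu_ix^TQ_ix$. Choose $p^k\in P_k$ and put $\tau_k=(p^k)^TQ_jp^k$. Then $\mu_j\tau_k\le\mu^T(c^k-c)$, so $\tau_k\to0$ and $Q_jp^k\to0$. Replace the $j$-th constraint of $P_k$ by the affine constraints

$$Q_jx=Q_jp^k,\qquad a_j^Tx\le c_j^k-\tau_k.$$

The new set contains $p^k$ and lies in $P_k$. Its right-hand sides converge, and $0$ satisfies the limit system. The induction hypothesis applies. □

## 3. Inexact Augmented Lagrangians and SMALSE-M

We analyze the following scheme, which leaves the inner stopping rule open.

> **Algorithm 1** Inexact augmented Lagrangians with a constant penalty.
>
> *Step 0.* Choose $\varrho>0$ and $\lambda^0\in\mathbb R^m$.
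>
> **for** $k=0,1,2,\dots$ **do**
>
> *Step 1.* Find an approximate minimizer $x^k\in\Omega$ of $L_k=L(\cdot,\lambda^k,\varrho)$.
>
> *Step 2.* Set $\lambda^{k+1}=\lambda^k+\varrho Bx^k$.
>
> **end for**

We measure the inner error by

$$\delta_k=L_k(x^k)-\min_\Omega L_k \tag{9}$$

or, for differentiable $f$, by the norm of $g^P_k=g^P(x^k,\lambda^k,\varrho)$.

SMALSE-M (see [9] and [10]) is the instance of Alg. 1 in which

$$\|g_k^P\|\le\min\{M_k\|Bx^k\|,\eta_k\}, \tag{10}$$

where $0<\eta_k\le\eta$ and $M_0>0$. Given $\beta\in(0,1)$, it sets $M_{k+1}=\beta M_k$ if $k>0$, $M_k=M_{k-1}$, and

$$L_k(x^k)<L_{k-1}(x^{k-1})+\frac\varrho2\|Bx^k\|^2. \tag{11}$$

Otherwise it sets $M_{k+1}=M_k$.

Our estimates in terms of $g_k^P$ use the following condition with $\alpha>0$.

**(C$_\alpha$)** *The function $f$ is differentiable, and $f(x)+\frac\varrho8\|Bx\|^2-\frac\alpha2\|x\|^2$ is convex.*

For a convex quadratic $f$, we can take $\alpha=\lambda_{\min}(A+\frac\varrho4B^TB)\ge\lambda_{\min}(A)$. This number is positive even for singular $A$, provided that $\operatorname{Ker}A\cap\operatorname{Ker}B=\{0\}$.

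Both measures of the error control the quantity

$$\varepsilon_k=\sup_{x\in\Omega}\Big(\ell(x^k,\lambda^{k+1})-\ell(x,\lambda^{k+1})-\frac\varrho8\|B(x-x^k)\|^2\Big)\ge0. \tag{12}$$

To remove the drift caused by infeasibility, we put

$$z^k=\lambda^k-k\varrho\bar d,\qquad D_k(y)=D(y+k\varrho\bar d). \tag{13}$$

Then $D_k(z^k)=D(\lambda^k)$, and Lem. 1(iv) gives $D=D_0\ge D_1\ge D_2\ge\cdots$.

**Lemma 3.** *Let $\{x^k\}$ and $\{\lambda^k\}$ be generated by Alg. 1.*

*(i) For every $k\ge0$ and $y\in\mathbb R^m$,*

$$\|z^{k+1}-y\|^2-\|z^k-y\|^2\le2\varrho\big(D_{k+1}(y)-D_{k+1}(z^{k+1})+\varepsilon_k\big). \tag{14}$$

*(ii) $\varepsilon_k\le4\delta_k$.*

*(iii) If (C$_\alpha$) holds, then $\max\{\delta_k,\varepsilon_k\}\le\|g_k^P\|^2/(2\alpha)$.*

Proof: (i) Put $v^k=v(x^k)$ and $\mu=y+(k+1)\varrho\bar d$. Taking $x=x^k$ in Eq. (8) gives

$$D(\mu)\ge\bar f-\ell(x^k,\mu)-\frac\varrho4\|v^k\|^2.$$

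Since $\|B(x-x^k)\|^2\le2\|v(x)\|^2+2\|v^k\|^2$, Eq. (12) implies, for all $x\in\Omega$,

$$\ell(x,\lambda^{k+1})+\frac\varrho4\|v(x)\|^2\ge\ell(x^k,\lambda^{k+1})-\frac\varrho4\|v^k\|^2-\varepsilon_k.$$

Therefore

$$D(\lambda^{k+1})\le\bar f-\ell(x^k,\lambda^{k+1})+\frac\varrho4\|v^k\|^2+\varepsilon_k.$$

We subtract the two bounds on $D$ and use $\lambda^{k+1}-\mu=z^{k+1}-y$ to obtain

$$D(\mu)-D(\lambda^{k+1})+\varepsilon_k\ge(z^{k+1}-y)^Tv^k-\frac\varrho2\|v^k\|^2.$$

As $z^k=z^{k+1}-\varrho v^k$, the right-hand side multiplied by $2\varrho$ is the left-hand side of Eq. (14).

(ii) Expanding the penalty term at $x^k$ gives

$$L_k(x)-L_k(x^k)=\ell(x,\lambda^{k+1})-\ell(x^k,\lambda^{k+1})+\frac\varrho2\|B(x-x^k)\|^2. \tag{15}$$

For $x\in\Omega$, we apply this identity at the point $x^k+\frac14(x-x^k)\in\Omega$. By the convexity of $\ell(\cdot,\lambda^{k+1})$,

$$-\delta_k\le\frac14\big(\ell(x,\lambda^{k+1})-\ell(x^k,\lambda^{k+1})\big)+\frac\varrho{32}\|B(x-x^k)\|^2.$$

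Multiplication by $4$ proves the claim.

(iii) Let $\phi$ be either $L_k$ or $\ell(\cdot,\lambda^{k+1})+\frac\varrho8\|B(\cdot-x^k)\|^2$. Both functions are $\alpha$-strongly convex and have the gradient $\nabla L_k(x^k)$ at $x^k$. For $x\in\Omega$, Eq. (5) gives

$$\phi(x)-\phi(x^k)\ge(g_k^P)^T(x-x^k)+\frac\alpha2\|x-x^k\|^2\ge-\frac{\|g^P_k\|^2}{2\alpha}.\qquad\square$$

## 4. Boundedness of the Dual Gap

Taking $y=z^k$ in Eq. (14) shows that one step increases the gap by at most $\varepsilon_k$. We now show that these increases cannot accumulate, even if $D$ has no minimizer and its level sets are unbounded. Let

$$\kappa_N=\min\{2r,\ 1+\ln N\},\qquad N\ge1. \tag{16}$$

The bound $2r$ below adapts the argument with last visits and obtuse angles from [4] to a decreasing sequence of functions. The logarithmic bound uses the suffix averaging of Shamir and Zhang [19].

**Lemma 4.** *Let $F_1\ge\dots\ge F_N$ be finite convex functions on an $r$-dimensional affine subspace $E\subseteq\mathbb R^m$. Let $z^0,\dots,z^N\in E$, $a_k=F_k(z^k)$, and $\varepsilon\ge0$ satisfy*

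$$\|z^k-y\|^2-\|z^{k-1}-y\|^2\le2\varrho\big(F_k(y)-a_k+\varepsilon\big) \tag{17}$$

*for all $y\in E$ and $k=1,\dots,N$. Then, for every $y\in E$,*

$$a_N\le F_1(y)+\frac{\|z^0-y\|^2}{2\varrho N}+\kappa_N\varepsilon. \tag{18}$$

Proof: Fix $y$ and put $c=F_1(y)+\|z^0-y\|^2/(2\varrho N)$. Let $S_j$ be the mean of $a_{N-j+1},\dots,a_N$. Summing Eq. (17) over all $k$ gives

$$S_N\le c+\varepsilon. \tag{19}$$

For $1\le j<N$, we sum Eq. (17) over $k>N-j$ with $z^{N-j}$ in place of $y$. Since $F_k(z^{N-j})\le a_{N-j}$ for these $k$, we get $S_j\le a_{N-j}+\varepsilon$. Hence

$$(j+1)S_{j+1}=jS_j+a_{N-j}\ge(j+1)S_j-\varepsilon.$$

It follows that $a_N=S_1\le S_N+\varepsilon\sum_{j=2}^N1/j\le c+(1+\ln N)\varepsilon$.

Now put $c_j=c+2j\varepsilon$ and suppose that $a_N>c_r$. For $j=1,\dots,r$, let $k_j$ be the last index in $\{1,\dots,N\}$ with $a_{k_j}\le c_j$. These indices exist by Eq. (19), and $k_1\le\dots\le k_r<N$. Put $k_0=1$, $y^0=y$, and $y^j=z^{k_j}$ for $j\ge1$. Since the functions decrease,

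$$F_k(y^j)\le c_j\qquad\text{for } k\ge k_j,\quad j=0,\dots,r. \tag{20}$$

Let $0\le i<j\le r$ and $w=\frac12(y^i+y^j)$. For $k_j<k\le N$, convexity and Eq. (20) give

$$F_k(w)\le\tfrac12(c_i+c_j)\le c_j-\varepsilon<a_k-\varepsilon.$$

By Eq. (17), each of these steps strictly reduces the distance to $w$, so $\|z^N-w\|<\|y^j-w\|$. The vectors $p^j=y^j-z^N$ therefore satisfy

$$(p^i)^Tp^j=\|z^N-w\|^2-\|y^j-w\|^2<0. \tag{21}$$

These $r+1$ vectors lie in an $r$-dimensional space. Thus $\sum_jt_jp^j=0$ for some coefficients, at least one of which is positive. Put

$$p=\sum_{t_j>0}t_jp^j=\sum_{t_j<0}|t_j|p^j.$$

Taking the inner product of the two sums and using Eq. (21), we get $\|p\|^2\le0$, so $p=0$. Hence $z^N$ is a convex combination of the points $y^j$. Then Eq. (20) gives $a_N=F_N(z^N)\le c_r$, a contradiction. □

The influence of the initial multiplier is described by

$$\gamma_k=\inf_{y\in\mathbb R^m}\Big(D(y)+\frac{\|y-\lambda^0\|^2}{2\varrho k}\Big),\qquad k\ge1. \tag{22}$$

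These numbers do not depend on the inner errors, and $\gamma_k\to0$ because $\inf D=0$. If a multiplier $\hat\lambda$ exists, then $\gamma_k\le\|\hat\lambda-\lambda^0\|^2/(2\varrho k)$.

**Proposition 1.** *Let $\{\lambda^k\}$ be generated by Alg. 1. If $k\ge1$ and $\varepsilon_j\le\varepsilon$ for all $j<k$, then*

$$D(\lambda^k)\le\gamma_k+\kappa_k\varepsilon. \tag{23}$$

*Consequently, $\limsup D(\lambda^k)\le2r\limsup\varepsilon_k$.*

Proof: The points $z^j$ lie in $E=\lambda^0+\operatorname{Im}B$. By Lem. 3(i), we can apply Lem. 4 with $F_j=D_j\le D$. Projecting $y$ orthogonally onto $E$ does not increase $\|y-\lambda^0\|$ and, by Lem. 1(iv), does not change $D(y)$. Thus the infimum in Eq. (22) can be restricted to $E$, which proves Eq. (23).

For the last claim, take $\varepsilon>\limsup\varepsilon_k$ and $p$ such that $\varepsilon_j\le\varepsilon$ for $j\ge p$. Then apply Eq. (23) to the run that starts from $\lambda^p$. □

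## 5. Convergence

The bound on the dual gap can now be transferred to the iterates.

**Theorem 1.** *Let (A) hold, and let $\{x^k\}$ and $\{\lambda^k\}$ be generated by Alg. 1 for Eq. (1), feasible or not, with any $\varrho>0$ and $\lambda^0\in\mathbb R^m$.*

*(i) With $\delta=\limsup\delta_k$,*

$$\limsup_{k\to\infty} D(\lambda^k)\le8r\delta,\qquad \limsup_{k\to\infty}\|Bx^k-\bar d\|\le(1+\sqrt{8r})\sqrt{2\delta/\varrho}. \tag{24}$$

*(ii) Let $\delta_k\to0$. Suppose that $f$ is strictly convex on $\overline\Omega$, or that $\Omega$ is defined by finitely many convex quadratic or affine inequalities. Then $\operatorname{dist}(x^k,\overline X)\to0$.*

*(iii) Let (C$_\alpha$) hold, so that $\overline X=\{\bar x\}$. If $k\ge1$ and $\|g_j^P\|\le\eta$ for all $j\le k$, then*

$$\|x^k-\bar x\|\le\sqrt{\frac{2\gamma_k}\alpha}+\big(1+\sqrt{\kappa_k}\big)\frac\eta\alpha. \tag{25}$$

*Moreover, every run satisfies*

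$$\limsup_{k\to\infty}\|x^k-\bar x\|\le\frac{1+\sqrt{2r}}\alpha\,\limsup_{k\to\infty}\|g_k^P\|. \tag{26}$$

*(iv) Let Eq. (1) be feasible and $\delta_k\to0$. If there is no Lagrange multiplier, then $\|\lambda^k\|\to\infty$. If a multiplier exists, and either it is unique up to $\operatorname{Ker}B^T$ or $\sum\delta_k<\infty$, then $\{\lambda^k\}$ converges to a multiplier.*

Proof: Let $\tilde x^k$ be an exact minimizer of $L_k$ on $\Omega$. By Eq. (9) and Lem. 1(v),

$$L_k(x^k)-L_k(\tilde x^k)=\delta_k,\qquad L_k(\bar x)-L_k(\tilde x^k)\le D(\lambda^k). \tag{27}$$

(i) The first bound follows from Prop. 1 and Lem. 3(ii). Expanding the penalty term at $\tilde x^k$ as in Eq. (15) and using the linearization rule, we get

$$L_k(x)-L_k(\tilde x^k)\ge\frac\varrho2\|B(x-\tilde x^k)\|^2,\qquad x\in\Omega.$$

We take $x=x^k$ and $x=\bar x$. By Eq. (27),

$$\|Bx^k-\bar d\|\le\sqrt{2/\varrho}\,\Big(\sqrt{\delta_k}+\sqrt{D(\lambda^k)}\Big),$$

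which gives the second bound.

(ii) By (i), $Bx^k\to\bar d$ and $\tau_k=\max\{\delta_k,D(\lambda^k)\}\to0$.

Let $f$ be strictly convex on $\overline\Omega$, and suppose that $\|x^k-\bar x\|\ge c>0$ along a subsequence. Let $y^k$ be the point of the segment $[\bar x,x^k]$ at distance $c$ from $\bar x$. Along a further subsequence, $y^k\to y\ne\bar x$. Since $\|By^k-\bar d\|\le\|Bx^k-\bar d\|$, we have $y\in\overline\Omega$.

By Eq. (27) and convexity, $L_k$ exceeds its minimum by at most $\tau_k$ on $[\bar x,x^k]$. As $L_k-f$ is convex,

$$\frac{f(\bar x)+f(y^k)}2-f\Big(\frac{\bar x+y^k}2\Big)\le\frac{L_k(\bar x)+L_k(y^k)}2-L_k\Big(\frac{\bar x+y^k}2\Big)\le\tau_k.$$

In the limit, this contradicts strict convexity on $[\bar x,y]$.

Now let $\Omega$ be defined by convex quadratic or affine inequalities. We apply Lem. 2 to the nonempty sets $\{x\in\Omega:Bx=Bx^k\}$ and obtain $y^k\in\Omega$ with $By^k=Bx^k$ and $y^k\to\bar x$. Then

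$$f(x^k)-f(y^k)=L_k(x^k)-L_k(y^k)\le\delta_k.$$

Thus $\limsup f(x^k)\le\bar f$, and Lem. 1(ii) applies.

(iii) The function $L_k$ is $\alpha$-strongly convex. The optimality of $\tilde x^k$ and Eq. (5) give

$$\alpha\|x^k-\tilde x^k\|^2\le\nabla L_k(x^k)^T(x^k-\tilde x^k)\le(g_k^P)^T(x^k-\tilde x^k),$$

so $\|x^k-\tilde x^k\|\le\eta/\alpha$. By Eq. (27), Prop. 1, and Lem. 3(iii),

$$\frac\alpha2\|\bar x-\tilde x^k\|^2\le D(\lambda^k)\le\gamma_k+\kappa_k\frac{\eta^2}{2\alpha}.$$

The triangle inequality yields Eq. (25). To obtain Eq. (26), take any $\eta>\limsup\|g_k^P\|$ and apply Eq. (25) to a sufficiently late tail of the run.

(iv) Here $z^k=\lambda^k$ and $D_k=D$. The function $D$ is continuous and $D(\lambda^k)\to0$, so every cluster point of $\{\lambda^k\}$ is a multiplier. This proves the first claim.

If the multiplier is unique up to $\operatorname{Ker}B^T$, then $D$ has exactly one minimizer on $\lambda^0+\operatorname{Im}B$. Its level sets in this affine space are therefore bounded, and $\{\lambda^k\}$ converges to that minimizer.

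Finally, let $\sum\delta_k<\infty$. For any multiplier $\hat\lambda$ and $k\ge p$, Lem. 3 gives

$$\|\lambda^k-\hat\lambda\|^2\le\|\lambda^p-\hat\lambda\|^2+8\varrho\sum_{j\ge p}\delta_j.$$

The usual quasi-Fejér argument finishes the proof. The sequence is bounded, so we may take a cluster point for $\hat\lambda$, and a suitable $p$ then makes the right-hand side arbitrarily small. □

**Corollary 1.** *Let SMALSE-M generate infinite sequences $\{x^k\}$ and $\{\lambda^k\}$ for the model case Eq. (2), and let $\alpha=\lambda_{\min}(A)>0$.*

*(i) If the problem is feasible, then $x^k\to\bar x$. The sequence $\{\lambda^k\}$ converges to a Lagrange multiplier if one exists, and $\|\lambda^k\|\to\infty$ otherwise.*

*(ii) If the problem is infeasible and $\bar d$ exists, then*

$$\limsup\|x^k-\bar x\|\le\frac{1+\sqrt{2r}}\alpha\limsup\eta_k.$$

Proof: Part (ii) follows from Eq. (10) and Eq. (26). For (i), Lem. 3(iii) gives

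$$\max\{\delta_k,\varepsilon_k\}\le\frac{M_k^2}{2\alpha}\|Bx^k\|^2,\qquad M_k\le M_0.$$

By Thm. 1(ii) and (iv), it is enough to check that $\sum\|Bx^k\|^2<\infty$ (cf. [10]).

If $M_k$ is eventually constant, then Eq. (11) fails for all large $k$. The sum is then finite because $L_k(x^k)\le\bar f+\delta_k\le\bar f+\eta^2/(2\alpha)$.

Otherwise $M_k\to0$, so eventually $\varepsilon_k\le\frac\varrho4\|Bx^k\|^2$. Taking $y=\lambda^k$ in Eq. (14) then gives $\frac\varrho4\|Bx^k\|^2\le D(\lambda^k)-D(\lambda^{k+1})$. The sum is finite because $D\ge0$. □

**Remark 1.** *A solution is regular in the sense of [9] if the columns of $B$ belonging to its free variables span $\mathbb R^m$. In that case $0$ is an interior point of $B\Omega$, so a multiplier exists, and the KKT equations for the free variables determine it uniquely. Hence Cor. 1 contains all three assertions of [9, Thm. 1], with no assumption on the boundary of $\Omega$.*

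## 6. Examples

The first example shows that the factors in Thm. 1(iii) have the right order. The second shows that the theorem does not extend to infinitely many equality constraints. Both use widely separated time scales, as does the lower bound in [4]; the effect is akin to the failure of maximal regularity in the supremum norm [2]. The third example shows that the additional hypotheses in Thm. 1(ii) and (iv) cannot simply be dropped.

**Example 1.** *For every $r\ge1$, no number smaller than $1+\sqrt r$ can replace $1+\sqrt{2r}$ in Eq. (26), even for a QCQP problem with a regular solution that satisfies the Slater condition.*

Fix $\varrho,\eta>0$ and an integer $K\ge2$. Let $n=r+1$ and

$$f(x)=\tfrac12\|x\|^2,\qquad \Omega=\{x:\|x\|^2\le9r\eta^2\},\qquad (Bx)_i=\sigma_ix_i,\quad i=1,\dots,r,$$

where $\sigma_i>0$ is defined by

$$(1+\varrho\sigma_i^2)^{-1}=\omega_i,\qquad \omega_i=\exp(-K^{1-2i}).$$

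The solution is $\bar x=0$, and the largest admissible $\alpha$ is $1$. We start from the exact multiplier $\lambda^0=0$, so $\gamma_k=0$.

Write $q_i^k=-\sigma_i\lambda_i^k$. Given vectors $u^k\in\mathbb R^r$ with $\|u^k\|\le\eta$, set $x^k_{r+1}=0$ and $x_i^k=\omega_i(q_i^k+u_i^k)$ for $i\le r$. Step 2 becomes

$$q_i^{k+1}=\omega_iq_i^k-(1-\omega_i)u_i^k. \tag{28}$$

By induction, $|q_i^k|\le\eta$. Hence $x^k$ is an interior point of $\Omega$ and $g_k^P=(u^k,0)$.

We repeat the following cycle. For $i=r,r-1,\dots,1$, phase $i$ consists of $K^{2i}$ steps in which $u^k_i=-\eta$ and the other components vanish. One closing step with $u^k=\eta r^{-1/2}(1,\dots,1)$ follows.

Phase $i$ multiplies $\eta-q_i$ by $\omega_i^{K^{2i}}=e^{-K}$, so it ends with $q_i\ge(1-2e^{-K})\eta$. The later phases of the cycle take at most $2K^{2i-2}$ steps and multiply $q_i$ by at least $e^{-2/K}$. Since $\omega_i\ge e^{-1/K}$, every closing step has

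$$x_i^k\ge\theta_K\big(1+r^{-1/2}\big)\eta,\quad i=1,\dots,r,\qquad \theta_K=e^{-3/K}\big(1-2e^{-K}\big).$$

Thus

$$\limsup_{k\to\infty}\|x^k-\bar x\|\ge\theta_K(1+\sqrt r)\,\eta, \tag{29}$$

and $\theta_K\to1$ as $K\to\infty$.

The same problem serves for a prescribed index $k\ge8$. Take $K=2$ and $s=\min\{r,\lfloor\log_4(k/2)\rfloor\}$. The phases $s,\dots,1$ take at most $2\cdot4^s\le k$ steps. We precede them by exact steps so that they end with step $k-1$, and we set $u^k=0$. Then $\|x^k-\bar x\|\ge\theta_2\sqrt s\,\eta$. Hence the factor $1+\sqrt{\kappa_k}$ in Eq. (25) is optimal up to an absolute constant, jointly in $r$ and $k$.

**Remark 2.** *The same behavior occurs in SMALSE-M with $\eta_k=\eta$ on an infeasible problem of rank $r+1$. Add a variable $t$ with cost $t^2/2$, bound $t\ge d>0$, and equality constraint $t=0$. With zero initial multiplier, $t^k=d$ is exact in every step. We have $L_k(x^k)-L_{k-1}(x^{k-1})=\varrho d^2+O(1)$ and $\|Bx^k\|^2=d^2+O(1)$, uniformly in $k$ and $d$. For large $d$, Eq. (11) never holds, so $M_k=M_0$ and Eq. (10) accepts the iterates of Exm. 1.*

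**Example 2.** *With infinitely many equality constraints, $g_k^P\to0$ does not even imply that the iterates are bounded.*

Take $f(x)=\frac12\|x\|^2$ on $\Omega=\ell^2$. Let $B$ be the bounded diagonal operator with the entries $\sigma_i$, $i\ge1$, of Exm. 1 for $K=2$. The solution is $0$, and $\lambda^0=0$ is a multiplier.

In the $s$-th cycle, we run the phases $s,\dots,1$ with $s^{-1/4}$ in place of $\eta$ and close with $u^k=0$. Then $g_k^P\to0$. By Eq. (28), all $q_i^k$ are nonnegative, so phase $i$ ends with $q_i\ge(1-e^{-2})s^{-1/4}$. As before, the closing step has $\|x^k\|\ge\theta_2\sqrt s\,s^{-1/4}$, which tends to infinity.

**Example 3.** *For a general convex problem, $\delta_k\to0$ does not imply the convergence of $\{x^k\}$ to the solution or the boundedness of $\{\lambda^k\}$, even if the solution is unique and multipliers exist.*

Let $\varrho=1$ and

$$f(x)=x_3,\qquad Bx=(x_1,x_2),\qquad\Omega=\{x\in\mathbb R^3: x_2,x_3\ge0,\ x_1^2\le2x_2x_3\}.$$

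The only solution is $0$. Every point of the convex set $\Lambda=\{\lambda:\lambda_1^2\le2\lambda_2\}$ is a multiplier, since $x_3+\lambda_2x_2\ge2\sqrt{\lambda_2x_2x_3}\ge|\lambda_1x_1|$ on $\Omega$. Hence $\delta_k=L_k(x^k)$ whenever $\lambda^k\in\Lambda$.

We lead the multipliers through the points $\mu^s=(s,s^2/2)\in\Lambda$, $s=2,3,\dots$, starting from $\lambda^0=\mu^2$. At $\lambda^k=\mu^s$, choose $x^k=(-2/s,2/s^2,1)\in\Omega$. Then

$$\delta_k=\frac2{s^2}+\frac2{s^4},\qquad\lambda^{k+1}=\Big(s-\frac2s,\ \frac{s^2}2+\frac2{s^2}\Big)\in\Lambda.$$

The vector $w=\mu^{s+1}-\lambda^{k+1}$ has $w_2>0$. We next take $N$ steps with $x=N^{-1}\big(w_1,w_2,w_1^2/(2w_2)\big)\in\Omega$. They move the multiplier to $\mu^{s+1}$ along a segment in $\Lambda$, and their errors are below $1/s$ if $N$ is large enough. Thus $\delta_k\to0$, while $x_3^k=1$ infinitely often and $\{\lambda^k\}$ is unbounded.

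We have not determined the exact factor in Eq. (26). By Thm. 1 and Exm. 1, it lies between $1+\sqrt r$ and $1+\sqrt{2r}$.

## References

[1] ANDREWS, R., J. CARPENTIER and A. TAYLOR. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. 2025, arXiv:2506.22428.

[2] BAILLON, J.-B. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*. 1980, vol. 290, pp. 757–760.

[3] BANK, B., J. GUDDAT, D. KLATTE, B. KUMMER and K. TAMMER. *Non-Linear Parametric Optimization*. Berlin: Akademie-Verlag, 1982.

[4] BERETTA, G., T. CESARI, R. COLOMBONI and A. PAUDICE. A Minimax Analysis of the Last Iterate of the SubGradient Method in Finite Dimension. 2026, arXiv:2607.15980.

[5] BIRGIN, E. G. and J. M. MARTÍNEZ. *Practical Augmented Lagrangian Methods for Constrained Optimization*. Philadelphia: SIAM, 2014.

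[6] CHICHE, A. and J. C. GILBERT. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *Journal of Convex Analysis*. 2016, vol. 23, pp. 425–459.

[7] DAI, Y.-H. and L. ZHANG. The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. *Mathematical Programming*. 2023, vol. 200, pp. 633–667.

[8] DE MARCHI, A., T. HOHEISEL and P. MEHLITZ. Augmented Lagrangian methods for fully convex composite optimization. 2025, arXiv:2511.07117.

[9] DOSTÁL, Z. and P. BEREMLIJSKI. On Convergence of Inexact Augmented Lagrangians for Separable and Equality Convex QCQP Problems without Constraint Qualification. *Advances in Electrical and Electronic Engineering*. 2017, vol. 15, no. 2. DOI: 10.15598/aeee.v15i2.2219.

[10] DOSTÁL, Z. and T. KOZUBEK. An optimal algorithm with superrelaxation for minimization of a quadratic function subject to separable constraints with applications. *Mathematical Programming*. 2012, vol. 135, pp. 195–220.

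[11] ECKSTEIN, J. and P. J. S. SILVA. A practical relative error criterion for augmented Lagrangians. *Mathematical Programming*. 2013, vol. 141, pp. 319–348.

[12] HESTENES, M. R. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*. 1969, vol. 4, pp. 303–320.

[13] HOFFMAN, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*. 1952, vol. 49, pp. 263–265.

[14] LE, B. K., B. S. MORDUKHOVICH and M. A. THÉRA. Inexact Proximal Point and Tseng Algorithms with Nonsummable Errors to Solve Monotone Inclusions. 2026, arXiv:2606.01536.

[15] LIU, Y.-F., X. LIU and S. MA. On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming. 2016, arXiv:1603.05738.

[16] POWELL, M. J. D. A method for nonlinear constraints in minimization problems. In: *Optimization*. New York: Academic Press, 1969, pp. 283–298.

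[17] ROCKAFELLAR, R. T. *Convex Analysis*. Princeton: Princeton University Press, 1970.

[18] ROCKAFELLAR, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*. 1976, vol. 1, pp. 97–116.

[19] SHAMIR, O. and T. ZHANG. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: *Proceedings of the 30th International Conference on Machine Learning*. 2013, pp. 71–79.

[20] XU, Y. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. 2017, arXiv:1711.05812.

[21] ZASLAVSKI, A. J. Maximal monotone operators and the proximal point algorithm in the presence of computational errors. *Journal of Optimization Theory and Applications*. 2011, vol. 150, pp. 20–32.
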